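\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tY}{\tilde Y}
\newcommand{\tZ}{\tilde Z}

\begin{document}

\title{Exact Second-Order Key Length from Noisy Correlated Sources and a Secure Link When Both Rate Constraints Are Essential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the longest secret key that can be generated from $n$ source symbols with one public message and one secure message, both rate limited. Cao and Kang found the capacity $C$ of this model. For every finite source and positive public rate, we show that the best key length at any fixed distance $\epsilon\in(0,1)$ from an ideal key is $nC+O(\sqrt n)$. We then determine the coefficient of $\sqrt n$ under two assumptions: any two source letters can be confused by the receiver and also by the eavesdropper, and neither rate constraint can be dropped from the capacity formula. No degradedness, uniqueness of the auxiliary variables or differentiability is needed. The coefficient is given by a single-letter formula with three Gaussian tests, two for the receiver and one for the eavesdropper.
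\end{abstract}

\section{Introduction}

Secret key generation from correlated sources goes back to Ahlswede and Csisz\'ar \cite{AC} and Maurer \cite{Maurer}. Alice and Bob hold dependent observations and use public messages to agree on a key about which Eve, who has her own observation, learns almost nothing. Csisz\'ar and Narayan \cite{CN} solved the case of one rate-limited public message. Cao and Kang \cite{CK} added a rate-limited secure link. They characterized the capacity, under vanishing error and weak secrecy, by two auxiliary variables and two rate constraints. Xu and Cao \cite{XC} treated vector Gaussian sources.

Less is known at a fixed error level. Hayashi, Tyagi and Watanabe \cite{HTW} found the second-order key length for degraded sources with unlimited interaction. Strong converses with limited communication appear in \cite{LCCV,TW} for an eavesdropper without a source, and Wilde \cite{Wilde} gives second-order achievability bounds for one-way keys. Zhou \cite{Zhou} obtained exact second-order results for the related Wyner--Ziv problem. The closest work is that of Cao \cite{Cao}, who determines the one-way key length for strictly positive degraded sources, and for erasures, when the public rate approaches the rate needed to reconcile the whole source. That paper lists non-degraded sources and a fixed shortfall in the public rate as cases left undetermined.

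In this paper we refine the theorem of \cite{CK} to the scale $\sqrt n$. For all finite sources and positive public rates, we prove a strong converse with remainder $O(\sqrt n)$. We find the exact second-order term when both observations are noisy and both rate constraints are essential, in the senses defined below. These are the rates at which an extra secure bit is worth more than one key bit and the capacity does not reduce to the formula of \cite{CN}. The main step is a property of every nearly optimal code in this regime: given Alice's key and messages and the rest of Bob's observation, the posterior of a source letter is almost unaffected by Bob's noise.

Several tools are borrowed. The change of measure comes from Gu and Effros \cite{GE} and Tyagi and Watanabe \cite{TW}. Cao \cite{Cao} stresses that thresholds must be chosen from the source before the noise is seen, and uses small conditional total correlation to replace posteriors by functions of the source. Removing correlations by revealing a few coordinates is the pinning method of \cite{Mon,RT}. Our code adapts its test channels to the source type, as in Li and Li \cite{LL}, and uses a likelihood encoder \cite{SCP} and privacy amplification \cite{BBCM}.

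\section{System Model and Main Result}

Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$, drawn i.i.d.\ from $P_{XYZ}$ on finite alphabets. We write $P=P_X$, which we take to have full support, $W_Y=P_{Y|X}$ and $W_Z=P_{Z|X}$. Logarithms are natural.

From $X^n$ and local randomness, Alice produces a key $K\in\{1,\dots,J\}$, a public message $M_1$ and a secure message $M_2$, where $M_j$ takes at most $\exp(nR_j)$ values. (The coding scheme of \cite{CK} also uses local randomness.) Bob computes $\hat K$ as a function of $(Y^n,M_1,M_2)$, and Eve sees $E=(M_1,Z^n)$. Let $d$ be the total variation distance between $P_{K\hat KE}$ and the law in which $K=\hat K$ is uniform and independent of $E\sim P_E$. Thus
\begin{align}
1-d=\sum_{k,e}\min\{\Pr\{K=\hat K=k,E=e\},\,P_E(e)/J\}.\label{overlap}
\end{align}
Let $J^*(n,\epsilon)$ be the largest $J$ for which some code has $d\le\epsilon$.

A \emph{pair} $(T,U)$ consists of finite random variables with $T\to U\to X\to(Y,Z)$. We may and do take $T$ to be a function of $U$. For $X\sim Q$ and the fixed channel $P_{YZ|X}$, put
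\begin{align*}
\phi(Q,a,b)=\max\{I(U;Y|T)-I(U;Z|T):\ I(T;X|Y)\le a,\ I(U;X|Y)\le b\}.
\end{align*}
The capacity found in \cite{CK} is $C=R_2+\phi(P,R_1,R_1+R_2)$. A pair attaining it is \emph{optimal}. The public constraint $I(T;X|Y)\le R_1$, or the sum constraint $I(U;X|Y)\le R_1+R_2$, is \emph{essential} if deleting it increases the maximum. A channel $W$ is \emph{noisy} if for all $x,x'$ there is a $y$ with $W(y|x)W(y|x')>0$. Strictly positive channels and erasure channels are examples.

For $\zeta\in\mathbb R^{\mathcal X}$ with zero sum and real $t_1,t_2$, define
\begin{align*}
\Delta(\zeta,t_1,t_2)=t_2+\frac{d}{ds}\,\phi\big(P+s\zeta,\ R_1+s(t_1-t_2),\ R_1+R_2+st_1\big)\Big|_{s=0+}.
\end{align*}
This one-sided derivative exists when $R_1>0$, by Lemma \ref{support} below. With $\imath$ denoting information density, each pair has the covariance matrix
\begin{align*}
\Sigma(T,U)=\E\,\mathrm{Cov}\big[\big(\imath(U;Y),\ \imath(U;Y|T),\ \imath(U;Z|T)\big)\,\big|\,U,X\big].
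\end{align*}
Put
\begin{align}
\psi(\zeta,\theta)=\sup\Pr\{G_1>t_1,\ G_2>t_2,\ G_3<\Delta(\zeta,t_1,t_2)-\theta\},\label{psi}
\end{align}
where the supremum is over real $t_1,t_2$ and optimal pairs, and $(G_1,G_2,G_3)\sim\mathcal N(0,\Sigma(T,U))$. This function is lower semicontinuous. Finally, with $\zeta\sim\mathcal N(0,\mathrm{diag}(P)-PP^{\mathsf T})$, let
\begin{align*}
\Psi(\theta)=\E\,\psi(\zeta,\theta),\qquad \theta_\epsilon=\sup\{\theta:\Psi(\theta)\ge1-\epsilon\}.
\end{align*}
The number $\theta_\epsilon$ is finite by Lemma \ref{strict}. We can now state our result.

\begin{Theorem}\label{main}
Let $R_1>0$, $R_2\ge0$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] For every source, $\log J^*(n,\epsilon)=nC+O(\sqrt n)$.
\item[(b)] If $C>0$, then $\log J^*(n,\epsilon)\ge nC+\sqrt n\,\theta_\epsilon-o(\sqrt n)$.
\item[(c)] Suppose that $W_Y$ and $W_Z$ are noisy and that the sum constraint is essential. Suppose also that either (I) the public constraint is essential, or (II) $T$ is independent of $X$ in every optimal pair. Then
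\begin{align}
\log J^*(n,\epsilon)=nC+\sqrt n\,\theta_\epsilon+o(\sqrt n).\label{result}
\end{align}
\end{enumerate}
\end{Theorem}

\section{The Converse}

For a law $q$ on $\mathcal X$, let $f_Y(q)$ and $f_Z(q)$ be $H(X|Y)$ and $H(X|Z)$ when $X\sim q$. Both are concave. For a channel $W$, define
\begin{align*}
\lambda_W(q,x,y)=\log qW(y)-\sum_{y'}W(y'|x)\log qW(y'),
\end{align*}
and write $\lambda_Y,\lambda_Z$ when $W=W_Y,W_Z$. If $W(y|x)>0$, and if $\rho$ is the posterior of $X$ given any observation, then
\begin{align}
|\lambda_W(q,x,y)|\le\log\frac1{q(x)}+c_0,\qquad \E\log^4\rho(X)\le c_0,\label{mom}
\end{align}
where $c_0$ depends only on $W$ and $|\mathcal X|$.

Given $(U,X)$, the centered densities in $\Sigma(T,U)$ are differences of such terms, with $q$ among $P_{X|U}$, $P_{X|T}$ and $P_X$. By (\ref{mom}), $\Sigma(T,U)$ is uniformly bounded, and on fixed alphabets it is continuous in $P_{UX}$. Apply Carath\'eodory's theorem to $T$, and then to $U$ for each value of $T$. This reduces any pair to bounded alphabets while preserving $P_X$, the objective, the two constrained quantities and $\Sigma(T,U)$.

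\subsection{Supporting hyperplanes}

\begin{Lemma}\label{support}
There is a nonempty compact set $\mathcal M$ of triples $(\gamma,\mu,\nu)\in\mathbb R^{\mathcal X}\times[0,1]\times[0,\infty)$, each of which satisfies
\begin{align}
&I(U;Y|T)-I(U;Z|T)+\mu H(X|T,Y)+\nu H(X|U,Y)\le\E\gamma(X),\label{hyp}\\
&C-R_2=\langle\gamma,P\rangle+\mu(R_1-f_Y(P))+\nu(R_1+R_2-f_Y(P)),\label{touch}
\end{align}
where (\ref{hyp}) holds for every law of $X$ and every pair. With $\gamma^\circ=\gamma-(\mu+\nu)\nabla f_Y(P)$,
\begin{align}
\Delta(\zeta,t_1,t_2)=\min_{\mathcal M}\big[\langle\gamma^\circ,\zeta\rangle+(\mu+\nu)t_1+(1-\mu)t_2\big].\label{Dmin}
\end{align}
If the public constraint is essential, then $\mu>0$ on $\mathcal M$. If the sum constraint is essential, then $\nu>0$ on $\mathcal M$.
\end{Lemma}

\begin{proof}
The function $F(Q,a,b)=\phi(Q,f_Y(Q)+a,f_Y(Q)+b)$ is the maximum of the objective subject to $-H(X|T,Y)\le a$ and $-H(X|U,Y)\le b$. It is concave by time sharing. Since $R_1>0$, the point
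\[
w_0=(P,\ R_1-f_Y(P),\ R_1+R_2-f_Y(P))
\]
is in the relative interior of its domain. Let $\mathcal M$ consist of the majorants $\langle\gamma,Q\rangle+\mu a+\nu b$ that touch $F$ at $w_0$. This gives (\ref{hyp}) and (\ref{touch}). Near $w_0$ the function $F$ is Lipschitz, and its directional derivative at $w_0$ is the minimum over its supergradients. This gives (\ref{Dmin}).

Monotonicity gives $\mu,\nu\ge0$. If a multiplier is zero, the majorant shows that relaxing the corresponding constraint gains nothing. Lastly, erase $T$ in an optimal pair with probability $s$. The public constraint then holds with $(1-s)R_1$, and the objective falls by $s[I(T;Z)-I(T;Y)]\le sI(T;X|Y)\le sR_1$. Hence $\mu\le1$.
\end{proof}

Fix an element of $\mathcal M$. A \emph{block} is a triple $(S,V,X^n)$ of finite random variables, with any joint law in which $S$ is a function of $V$. We write $\omega=(V,X^n)$. When computing entropies and posteriors of a block, we generate $Y^n$ and $Z^n$ from $X^n$ by $W_Y^n$ and $W_Z^n$, independently of each other given $\omega$. The \emph{deficit} of the block is
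\begin{align*}
\delta(S,V;X^n)=\sum_i\E\gamma(X_i)-I(V;Y^n|S)+I(V;Z^n|S)-\mu H(X^n|S,Y^n)-\nu H(X^n|V,Y^n).
\end{align*}
For $M\in\{S,V\}$, let $\pi_i^M$, $\alpha_i^M$ and $\beta_i^M$ be the posteriors of $X_i$ given, respectively,
\[
(M,Y^{i-1},Z_{i+1}^n),\qquad (M,Y^{i-1},X_{i+1}^n),\qquad (M,X^{i-1},Z_{i+1}^n).
\]
The last two refine the first, because the output of a known input adds no information. The chain rule and the key identity \cite[Lemma 17.12]{CsK} give
\begin{align}
&H(X^n|M,Y^n)=\sum_i\E f_Y(\alpha_i^M),\qquad H(X^n|M,Z^n)=\sum_i\E f_Z(\beta_i^M),\label{chain}\\
&H(X^n|M,Z^n)-H(X^n|M,Y^n)=\sum_i\E(f_Z-f_Y)(\pi_i^M).\label{keyid}
\end{align}
Since $I(V;Y^n|S)=I(X^n;Y^n|S)-I(X^n;Y^n|V)$, and likewise for $Z^n$, we obtain
\begin{align}
\delta=\sum_i\E\big[\gamma(X_i)-(f_Z-f_Y)(\pi_i^S)+(f_Z-f_Y)(\pi_i^V)-\mu f_Y(\alpha_i^S)-\nu f_Y(\alpha_i^V)\big].\label{terms}
\end{align}
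By (\ref{hyp}), the $i$th term is at least
\begin{align}
\mu\,\E[f_Y(\pi_i^S)-f_Y(\alpha_i^S)]+\nu\,\E[f_Y(\pi_i^V)-f_Y(\alpha_i^V)],\label{slack}
\end{align}
and both expectations are nonnegative. In particular $\delta\ge0$.

\subsection{Changing the noise}

We call $\tY^n$ a \emph{tilted output} of $W$ if $\Pr\{\tY^n=y^n|\omega\}\le cW^n(y^n|X^n)$ for a constant $c$ independent of $n$. An ordinary output is a special case.

\begin{Lemma}\label{tilt}
Let $\tY^n,\tZ^n$ be tilted outputs of any two channels $W,W'$, independent given $\omega$. Let $M$ be a function of $V$, and let $\rho_i$ be the posterior of $X_i$ given $M^{(i)}=(M,\tY^{i-1},\tZ_{i+1}^n)$. Put
\[
\Lambda_M=\sum_i\E\lambda_W(\rho_i,X_i,\tY_i),\qquad \Lambda'_M=\sum_i\E\lambda_{W'}(\rho_i,X_i,\tZ_i).
\]
Then $\Lambda_M,\Lambda_M'=O(\sqrt n)$, and
\begin{align}
H(\tY^n|M)-H(\tZ^n|M)&=\sum_i\E[H(\rho_iW)-H(\rho_iW')]-\Lambda_M+\Lambda'_M+O(1),\label{t1}\\
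H(X^n|M)-H(\tY^n|M)&\le\sum_i\E[H(\rho_i)-H(\rho_iW)]+\Lambda_M+O(1).\label{t2}
\end{align}
Suppose further that $\sigma_i$ are laws on $\mathcal X$ determined by $\omega$, with $\sum_i\E\|\rho_i-\sigma_i\|=o(n)$ and $\sum_i\E\log^4\sigma_i(X_i)=O(n)$. Then replacing $\rho_i$ by $\sigma_i$ changes $\Lambda_M$ and $\Lambda'_M$ by $o(\sqrt n)$.
\end{Lemma}

\begin{proof}
Let $\tilde W_i$ be the law of $\tY_i$ given $(\omega,\tY^{i-1},\tZ^n)$. The chain rule gives
\begin{align}
\sum_i\E D(\tilde W_i\|W(\cdot|X_i))\le\log c.\label{div}
\end{align}
By convexity, $\sum_i\E D(P_{\tY_i|M^{(i)}}\|\rho_iW)\le\log c$ as well. Therefore
\begin{align}
\sum_iH(\tY_i|M^{(i)})=\sum_i\E[-\log\rho_iW(\tY_i)]+O(1)=\sum_i\E H(\rho_iW)-\Lambda_M+O(1).\label{cross}
\end{align}
The same argument in reverse order applies to $\tZ^n$. The key identity now gives (\ref{t1}).

Next, $\sum_iH(\tY_i|X_i)\le\sum_i\E[-\log W(\tY_i|X_i)]\le H(\tY^n|\omega)+\log c$, and likewise for $\tZ^n$. Also,
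\[
H(X^n|M,\tY^n)+H(\tZ^n|\omega)\le H(X^n,\tZ^n|M,\tY^n)\le\sum_i[H(X_i|M^{(i)},\tY_i)+H(\tZ_i|X_i)].
\]
These facts imply
\[
H(X^n|M,\tY^n)\le\sum_iH(X_i|M^{(i)},\tY_i)+\log c,\qquad
H(\tY^n|M,X^n)\ge\sum_iH(\tY_i|M^{(i)},X_i)-\log c.
\]
Subtracting and using (\ref{cross}) proves (\ref{t2}).

Finally, let $h_i(\cdot)$ be functions determined by $(\omega,\tY^{i-1},\tZ^n)$ with mean zero under $W(\cdot|X_i)$. Pinsker's inequality, Cauchy--Schwarz and (\ref{div}) give
\begin{align}
\Big|\sum_i\E h_i(\tY_i)\Big|^2\le2\log c\,\sum_i\E\max_{y:W(y|X_i)>0}h_i(y)^2.\label{pinsker}
\end{align}
With (\ref{mom}), this gives $\Lambda_M=O(\sqrt n)$. For the last assertion take $h_i=\lambda_W(\rho_i,X_i,\cdot)-\lambda_W(\sigma_i,X_i,\cdot)$. At a uniformly random index, its maximum modulus is bounded in $L^4$. It tends to zero in probability, because $\lambda_W$ is uniformly continuous where $q(x)$ is bounded below. So the right side of (\ref{pinsker}) is $o(n)$. The proof for $\Lambda_M'$ is symmetric.
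\end{proof}

\subsection{The bound of order $\sqrt n$}

Take a code, and set $S=M_1$ and $V=(K,M_1,M_2)$. Let $\zeta_n$ be $\sqrt n$ times the difference between the type of $X^n$ and $P$. Define
\[
\mathcal B_\omega=\{y^n:\hat K(y^n,M_1,M_2)=K\},\qquad
\mathcal A_\omega=\{z^n:P_{K|E}(K|M_1,z^n)\le n/J\},
\]
and let $s(\omega)=P_{YZ|X}^n(\mathcal B_\omega\times\mathcal A_\omega|X^n)$, using the true joint channel. For each $e$, at most $J/n$ keys have conditional probability above $n/J$. Hence (\ref{overlap}) gives
\begin{align}
1-d\le\E s(\omega)+1/n.\label{succ}
\end{align}

An event determined by $\omega$ is \emph{good} if it has probability at least $n^{-2}$ and, on it, $1/s(\omega)$ and $\|\zeta_n\|$ are bounded by a constant. Condition on a good event, and consider the resulting block.

If $\tY^n$ and $\tZ^n$ are tilted outputs of $W_Y$ and $W_Z$ supported in $\mathcal B_\omega$ and $\mathcal A_\omega$, then
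\begin{align}
H(V|\tY^n)\le n(R_1+R_2),\quad H(V|S,\tY^n)\le nR_2,\quad H(V|S,\tZ^n)\ge\log J-O(\log n).\label{oper}
\end{align}
The first two hold because $(M_1,M_2,\tY^n)$ determines $K$. For the third, the law of $(K,S,\tZ^n)$ is at most $cn^2$ times the original $P_{KE}$, so $H(K|S,\tZ^n)\ge\log(J/n)-\log(cn^2)$.

Such tilted outputs exist, since we can condition ordinary outputs on $\mathcal B_\omega$ and $\mathcal A_\omega$. Moreover, (\ref{t1}) with $W'=W$ shows that tilting changes $H(Y^n|M)$ and $H(Z^n|M)$ by $O(\sqrt n)$, for $M$ equal to $S$, $V$ or a constant. Thus \emph{(\ref{oper}) holds up to $O(\sqrt n)$ for all tilted outputs}, including ordinary ones.

Now take any tilted outputs $\tY^n,\tZ^n$ of $W_Y,W_Z$, independent given $\omega$. With an independent uniform index $\mathbf i$, put
\begin{align}
T=(\mathbf i,S,\tY^{\mathbf i-1},\tZ_{\mathbf i+1}^n),\qquad U=(V,T),\qquad X=X_{\mathbf i},\label{aux}
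\end{align}
and draw a fresh $(Y,Z)$ from $P_{YZ|X}$. The law of $X$ is $Q_n=P+O(n^{-1/2})$. The laws of $X^n$ and $\tY^n$ are at most a polynomial in $n$ times $P^n$ and $P_Y^n$. Comparing entropy with cross entropy gives
\begin{align}
H(X^n)=nH(Q_n)+O(\log n),\qquad H(\tY^n)=nH(Q_nW_Y)-\Lambda_0+O(\log n),\label{top}
\end{align}
where $\Lambda_0=\sum_i\E\lambda_Y(P,X_i,\tY_i)=O(\sqrt n)$ by (\ref{pinsker}). Since $H(M|\tY^n)\ge I(M;X^n)-I(M;\tY^n)$, Lemma \ref{tilt} yields
\begin{align}
nI(T;X|Y)&\le H(S|\tY^n)+\Lambda_S-\Lambda_0+O(\log n),\label{sT}\\
nI(U;X|Y)&\le H(V|\tY^n)+\Lambda_V-\Lambda_0+O(\log n),\label{sU}\\
H(V|S,\tZ^n)-H(V|S,\tY^n)&=n[I(U;Y|T)-I(U;Z|T)]+(\Lambda_V-\Lambda_S)-(\Lambda'_V-\Lambda'_S)+O(1).\label{sK}
\end{align}

For ordinary outputs, (\ref{top}) gives $H(X^n|M,Y^n)\ge nf_Y(P)-H(M|Y^n)-O(\sqrt n)$. Insert this in the definition of $\delta$, and use (\ref{oper}), $H(S)\le nR_1$ and (\ref{touch}). We get
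\begin{align}
0\le\delta(S,V;X^n)\le nC-\log J+O(\sqrt n).\label{deficit}
\end{align}
If $d\le\epsilon$, then by (\ref{succ}) the event $\{s(\omega)\ge(1-\epsilon)/2,\ \|\zeta_n\|\le c\}$ is good for a large constant $c$ and large $n$. This proves the upper bound in Theorem \ref{main}(a).

We also record a consequence of (\ref{oper}) and (\ref{sT})--(\ref{sK}).
\begin{quote}
$(\ast)$ If $\log J\ge nC-O(\sqrt n)$, the pairs (\ref{aux}) meet both constraints and attain $C-R_2$ up to $o(1)$. After reduction to bounded alphabets, all their limit points are optimal pairs.
\end{quote}

\subsection{Blocks with small deficit}

For the rest of the converse, both channels are noisy. Then $f_Y$ and $f_Z$ are \emph{strictly} concave. Indeed, equality in concavity at two laws $q,q'$ forces their posteriors to agree at every output possible under both. Take $x$ in the support of $q$, $x'$ in the support of $q'$, and an output common to $x$ and $x'$. It follows that the supports coincide and that $q(x)/q'(x)=q(x')/q'(x')$. Hence $q=q'$.

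Write $\rho_i\approx\sigma_i$ if the average of $\E\|\rho_i-\sigma_i\|$ over $i$ tends to zero. Call $\sigma_i$ \emph{calibrated} if, for every continuous $h$, the average of $\E[(\mathbf 1_{X_i}-\sigma_i)h(\sigma_i)]$ tends to zero. Here $\mathbf 1_x$ is the point mass at $x$. Posteriors are calibrated, and $\approx$ preserves calibration.

\begin{Lemma}\label{squeeze}
Let $\rho_i$ be the posterior of $X_i$ given some observation, and let $\sigma_i$ be a calibrated function of that observation. If the average of $\E[f_Y(\sigma_i)-f_Y(\rho_i)]$ is at most $o(1)$, then $\rho_i\approx\sigma_i$. The same holds with $f_Z$.
\end{Lemma}

\begin{proof}
Let $(X,\sigma,\rho)$ be a subsequential limit in law of $(X_{\mathbf i},\sigma_{\mathbf i},\rho_{\mathbf i})$. Then $\E[\rho|\sigma]=\E[\mathbf 1_X|\sigma]=\sigma$ and $\E f_Y(\rho)\ge\E f_Y(\sigma)$. Strict concavity forces $\rho=\sigma$ almost surely.
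\end{proof}

\begin{Lemma}\label{structure}
Consider blocks with $\delta=o(n)$, and suppose $\nu>0$.
\begin{enumerate}
\item[(i)] For $M=V$, and also for $M=S$ if $\mu>0$, we have $\pi_i^M\approx\alpha_i^M\approx\beta_i^M\approx\E[\pi_i^M|\omega]$.
\item[(ii)] If $\mu>0$, the posterior $\chi_i$ of $X_i$ given $(V,Y^{i-1},Y_{i+1}^n)$ satisfies $\chi_i\approx\pi_i^V$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By (\ref{chain}), (\ref{keyid}) and (\ref{slack}),
\[
\sum_i\E[f_Z(\pi_i^M)-f_Z(\beta_i^M)]=\sum_i\E[f_Y(\pi_i^M)-f_Y(\alpha_i^M)]=o(n).
\]
Lemma \ref{squeeze} gives $\alpha_i^M\approx\pi_i^M\approx\beta_i^M$. Given $\omega$, the vectors $\alpha_i^M$ and $\beta_i^M$ are independent, so $\E\|\alpha_i^M-\E[\beta_i^M|\omega]\|\le\E\|\alpha_i^M-\beta_i^M\|$. This proves (i).

Since $\alpha_i^V$ refines $\chi_i$, part (ii) follows from Lemma \ref{squeeze} once we show
\begin{align}
\sum_iH(X_i|V,Y^n)\le H(X^n|V,Y^n)+o(n).\label{goal}
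\end{align}
Permute the coordinates uniformly at random, and append the permutation to $S$ and $V$. This changes neither $\delta$ nor the two sides of (\ref{goal}). All entropies conditioned on $S$ or $V$ are now symmetric in the coordinates. We shall find a short block that still has small deficit and can be compared with single letters directly.

\emph{Step 1: the conditional entropies are flat.} By symmetry,
\[
a_i^M=\E f_Y(\alpha_i^M)=H(X_i|M,Y^n,X_{i+1}^n)
\]
is nondecreasing in $i$, while $b_i^M=\E f_Y(\beta_i^M)=H(X_i|M,X^{i-1},Y_i,Z_{i+1}^n)$ is nonincreasing. Compare the first and last $n_0\le n/2$ terms. By (i),
\[
n_0\,(a_{n-n_0}^M-a_{n_0}^M)\le\sum_i|a_i^M-b_i^M|=o(n).
\]
We can therefore choose an integer $n_0=o(n)$ with $n_0\ge\delta+1$, and numbers $a^S,a^V$ depending on $n$, such that
\begin{align}
a_i^M=a^M+o(1)\quad\text{uniformly for }n_0\le i\le n-n_0.\label{flat}
\end{align}

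\emph{Step 2: choice of the short block.} Let the integer $r\to\infty$ so slowly that $n_0\varrho^r\le n$, where $\varrho=r^{r+1}$. The function $\xi(j)=H(Y_n|V,Y^{n-j})$ is nondecreasing and bounded. So some $m\in\{n_0\varrho,\dots,n_0\varrho^r\}$ has $\xi(m)-\xi(m/\varrho)=O(1/r)$.

For $i>n-m$, let $N_i$ be the posterior of $Y_i$ given $(V,Y^{n-m})$, with entries rounded down to multiples of $1/r$. It takes at most $(r+1)^{|\mathcal Y|}$ values, and $H(Y_i|N_i)=\xi(m)+o(1)$ by uniform continuity. This construction respects the symmetry of the last $m$ coordinates.

Put $k=m/r$. For $1\le j\le k$, the function
\[
\xi'(j)=H(N_n,Y_n|S,Y^{n-j},N_{n-k+1}^{n-j})
\]
is nondecreasing and is $O(\log r)$. So some $l\in\{k,k/r,\dots,k/r^{r-1}\}$ has $\xi'(l)-\xi'(l/r)=o(1)$. Note that $l/r\ge m/\varrho\ge n_0$. Let $A$ be the set of the last $l$ indices, and put
\[
\Gamma=N_{n-k+1}^{n-l},\qquad S^*=(S,Y^{n-l},\Gamma),\qquad V^*=(V,Y^{n-l}).
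\]
Then $(S^*,V^*,X_A)$ is a block, and $N_A$ is a function of $V^*$. The chain rule gives
\[
H(Y_A|V^*)=\sum_{j\le l}\xi(j),\qquad H(N_A,Y_A|S^*)=\sum_{j\le l}\xi'(j)\ge\sum_{i\in A}H(N_i,Y_i|S^*)-o(l).
\]
Total correlation does not increase when $Y_i$ is dropped from each $(N_i,Y_i)$. We conclude that
\begin{align}
H(Y_A|V^*)\ge\sum_{i\in A}H(Y_i|N_i)-o(l),\qquad H(N_A|S^*)\ge\sum_{i\in A}H(N_i|S^*)-o(l).\label{product}
\end{align}

\emph{Step 3: the short block has deficit $o(l)$.} Its posteriors for $V^*$ are $\pi_i^V$ and $\alpha_i^V$. Denote those for $S^*$ by $\pi_i^*$ and $\alpha_i^*$. Let $A'\supseteq A$ consist of the last $m$ indices except those used in $\Gamma$. Then $|A'|\ge m-k$ and $H(\Gamma)=O(k\log r)=o(m)$. Entropies given $(S,\Gamma,Y^n)$ are symmetric on $A'$, so entropy per coordinate is nonincreasing in the size of a subset of $A'$. By (\ref{chain}) and (\ref{flat}),
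\[
\frac1l\sum_{i\in A}\E f_Y(\alpha_i^*)=\frac{H(X_A|S,\Gamma,Y^n)}l\ge\frac{H(X_{A'}|S,Y^n)-H(\Gamma)}{|A'|}=a^S-o(1).
\]
On the other hand, (\ref{slack}) and (\ref{flat}) give
\[
\frac1l\sum_{i\in A}\E f_Y(\pi_i^S)\le\frac1l\sum_{i\in A}a_i^S+\frac\delta{\mu l}=a^S+o(1).
\]
Each of $\pi_i^*$, $\alpha_i^S$ and $\alpha_i^*$ refines $\pi_i^S$ and is refined by $\alpha_i^*$. By Lemma \ref{squeeze}, with averages taken over $A$, all three are $\approx\pi_i^S$. Hence $\delta(S^*,V^*;X_A)$ equals, up to $o(l)$, the sum of the terms of (\ref{terms}) with $i\in A$. That sum is at most $\delta=o(l)$.

\emph{Step 4: comparison with single letters.} From (\ref{product}),
\begin{align*}
I(V^*;Y_A|S^*)&\le\sum_{i\in A}I(N_i;Y_i|S^*)+o(l),\\
I(V^*;Z_A|S^*)\ge I(N_A;Z_A|S^*)&\ge\sum_{i\in A}I(N_i;Z_i|S^*)-o(l).
\end{align*}
Also $H(X_A|S^*,Y_A)\le\sum_{i\in A}H(X_i|S^*,Y_i)$. Apply (\ref{hyp}) for each $i\in A$ with $T=S^*$ and $U=(S^*,N_i)$. This gives
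\[
\delta(S^*,V^*;X_A)\ge\nu\Big[\sum_{i\in A}H(X_i|S^*,N_i,Y_i)-H(X_A|V,Y^n)\Big]-o(l).
\]
The triple $(S^*,N_i,Y_i)$ is a function of $(V,Y^n)$. Step 3 and (\ref{flat}) therefore give $H(X_n|V,Y^n)\le a^V+o(1)$. Since $H(X^n|V,Y^n)=na^V+o(n)$, symmetry yields (\ref{goal}).
\end{proof}

\subsection{The exact coefficient}

Under the assumptions of Theorem \ref{main}(c), we now prove that
\begin{align}
\log J\ge nC+\sqrt n\,\theta\quad\Longrightarrow\quad\limsup_{n\to\infty}\,(1-d)\le\Psi(\theta')\ \text{ for every }\theta'<\theta.\label{conv}
\end{align}
Suppose this fails. By (\ref{succ}), along a subsequence $(\zeta_n,s(\omega))$ converges in law to some $(\zeta,s)$ with $\E s>\E\psi(\zeta,\theta')$. The support of this limit contains a point $(\zeta_0,s_0)$ with
\begin{align}
s_0>\psi(\zeta_0,\theta')+3\eta\quad\text{for some }\eta>0.\label{contra}
\end{align}
Condition on neighborhoods of this point that shrink slowly enough to have probability at least $1/n$. These events are good, so $\delta=O(\sqrt n)$ by (\ref{deficit}).

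\emph{Step 1: labels.} We call functions $p_i,q_i$ of $\omega$ \emph{labels} if $p_i\approx\pi_i^S$ and $q_i\approx\pi_i^V$. By Lemma \ref{structure}, we can take $q_i=\E[\pi_i^V|\omega]$ and, in case (I), $p_i=\E[\pi_i^S|\omega]$.

In case (II) take $p_i=P$. Then $(\ast)$ gives $I(T;X|Y)\to0$ for the pairs (\ref{aux}), so their $S$-posteriors are $\approx P$ by Lemma \ref{squeeze}. This holds for every good event and all tilted outputs. Accordingly, $M$ below ranges over $S,V$ in case (I) and equals $V$ in case (II).

The labels survive a further conditioning. To see this, let $\mathcal E$ be an event determined by $\omega$, and add its indicator to the observation defining $\pi_i^M$. For the refined posteriors, the sum of $\E f_Y$ over $i$ is at least
\[
H(X^n|M,1_{\mathcal E},Y^n)\ge H(X^n|M,Y^n)-\log2=\sum_i\E f_Y(\pi_i^M)-o(n).
\]
By Lemma \ref{squeeze}, the refined posteriors are $\approx$ the labels. This is true for every sequence of events, and hence uniformly over events. On $\mathcal E$, the refined posteriors are those of the block conditioned on $\mathcal E$. So $p_i,q_i$ are also labels for that block, provided $\Pr(\mathcal E)$ decays slowly enough.

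\emph{Step 2: thresholds.} Define
\begin{align*}
g_1(y^n)&=n^{-1/2}\sum_i[\lambda_Y(q_i,X_i,y_i)-\lambda_Y(P,X_i,y_i)],\\
g_2(y^n)&=n^{-1/2}\sum_i[\lambda_Y(q_i,X_i,y_i)-\lambda_Y(p_i,X_i,y_i)],\\
g_3(z^n)&=n^{-1/2}\sum_i[\lambda_Z(q_i,X_i,z_i)-\lambda_Z(p_i,X_i,z_i)].
\end{align*}
Given $\omega$, under the true channel $P_{YZ|X}^n$, the vector $(g_1,g_2,g_3)$ is a sum of independent centered vectors. Let $\Sigma_n(\omega)$ be its covariance.

For $j=1,2$, let $\tau_j(\omega)$ be the smallest $t$ with $W_Y^n(\mathcal B_\omega\cap\{g_j\le t\}|X^n)\ge\eta$. Let $\tau_3(\omega)$ be the largest $t$ with $W_Z^n(\mathcal A_\omega\cap\{g_3\ge t\}|X^n)\ge\eta$. These exist because $s(\omega)>3\eta$ for large $n$, and
\begin{align}
s(\omega)\le\Pr\{g_1\ge\tau_1,\ g_2\ge\tau_2,\ g_3\le\tau_3\,|\,\omega\}+3\eta.\label{box}
\end{align}

The variable $m_4(\omega)=\frac1n\sum_i[\log^4p_i(X_i)+\log^4q_i(X_i)]$ has bounded mean, by (\ref{mom}) and Jensen's inequality. A bound on $m_4$ bounds $\Sigma_n$. By Chebyshev's inequality it also bounds $\tau_j$, since $\{g_j\le\tau_j\}$ and $\{g_j\ge\tau_j\}$ each have probability at least $\eta$. Thus $(m_4,\Sigma_n,\tau_1,\tau_2,\tau_3)$ is tight.

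Pass to a subsequence on which this vector converges in law, and condition on shrinking neighborhoods of a point in the support of the limit. Let them shrink slowly enough that the event is still good and $p_i,q_i$ are still labels. We work with this final block, to which (\ref{deficit}) and Lemma \ref{structure} again apply. Uniformly in $\omega$, $m_4$ is bounded and
\[
\zeta_n\to\zeta_0,\qquad s(\omega)\to s_0,\qquad\Sigma_n\to\Sigma,\qquad\tau_j\to t_j.
\]
Lyapunov's central limit theorem and (\ref{box}) give
\begin{align}
s_0\le\Pr\{G_1\ge t_1,\ G_2\ge t_2,\ G_3\le t_3\}+3\eta,\qquad G\sim\mathcal N(0,\Sigma).\label{orth}
\end{align}
The event is closed, so this is valid for singular $\Sigma$ too. For the pairs (\ref{aux}) built from ordinary outputs, the label property and the fourth moment bounds give $\Sigma(T,U)-\E\Sigma_n\to0$. By $(\ast)$, $\Sigma$ is the covariance of an optimal pair.

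\emph{Step 3: three tilted outputs.} Independently given $\omega$, draw outputs $\hat Y^n$ and $\tY^n$ of $W_Y^n$ and $\tZ^n$ of $W_Z^n$, conditioned respectively on
\[
\mathcal B_\omega\cap\{g_1\le\tau_1\},\qquad\mathcal B_\omega\cap\{g_2\le\tau_2\},\qquad\mathcal A_\omega\cap\{g_3\ge\tau_3\}.
\]
They are tilted with $c=1/\eta$. We apply Lemma \ref{tilt} to $(M,\tY^n,\tZ^n)$ and, in case (I), also to $(V,\tY^n,\hat Y^n)$. We claim that in each application $\rho_i$ is $\approx$ the corresponding label.

Let $\sigma_i$ be the ordinary posterior function, $\pi_i^M$ or $\chi_i$, evaluated at the tilted observations. The joint law of $\omega$ and these observations is at most $c^2$ times the ordinary one. So $\sigma_i$ is $\approx$ the label; for $\chi_i$ this uses Lemma \ref{structure}(ii). In particular $\sigma_i$ is calibrated. Now $f_Y(q)=H(q)-H(qW_Y)+\sum_xq(x)H(W_Y(\cdot|x))$. Thus (\ref{t2}), together with $H(\tY^n|M)=H(Y^n|M)+O(\sqrt n)$, gives
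\[
\sum_i\E f_Y(\rho_i)\ge H(X^n|M,Y^n)-O(\sqrt n)=\sum_i\E f_Y(\sigma_i)-o(n),
\]
where the equality follows from (\ref{chain}) and Lemma \ref{structure}(i). Lemma \ref{squeeze} proves the claim. We may therefore evaluate every $\Lambda$ term at the labels, at a cost of $o(\sqrt n)$.

\emph{Step 4: the thresholds obey the rate constraints.} In case (I), (\ref{t1}) and (\ref{top}) give
\[
H(V|\tY^n)-H(V|\hat Y^n)=\sqrt n\,\E[g_1(\hat Y^n)-g_1(\tY^n)]+o(\sqrt n).
\]
Using (\ref{oper}) for $\hat Y^n$, we obtain
\begin{align}
H(V|\tY^n)+\sqrt n\,\E g_1(\tY^n)\le n(R_1+R_2)+\sqrt n\,t_1+o(\sqrt n).\label{sum}
\end{align}
In case (II), $g_1=g_2$ and $\tau_1=\tau_2$, so (\ref{sum}) follows directly from (\ref{oper}). Define $u_n$ by
\[
H(V|S,\tY^n)+\sqrt n\,\E g_2(\tY^n)=nR_2+\sqrt n\,u_n.
\]
Then $u_n\le t_2+o(1)$ by (\ref{oper}). Substitute into (\ref{sT})--(\ref{sK}), using $H(S|\tY^n)=H(V|\tY^n)-H(V|S,\tY^n)$. Up to $o(\sqrt n)$,
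\begin{align*}
nI(T;X|Y)&\le nR_1+\sqrt n\,(t_1-u_n),\\
nI(U;X|Y)&\le n(R_1+R_2)+\sqrt n\,t_1,\\
\log J&\le n[I(U;Y|T)-I(U;Z|T)+R_2]+\sqrt n\,(u_n-t_3).
\end{align*}
Here $X$ has law $P+(\zeta_0+o(1))/\sqrt n$. For \emph{every} element of $\mathcal M$, (\ref{hyp}) and (\ref{touch}) now give
\[
\theta+t_3\le\langle\gamma^\circ,\zeta_0\rangle+(\mu+\nu)t_1+(1-\mu)u_n+o(1).
\]
Since $\mu\le1$, (\ref{Dmin}) yields $\theta+t_3\le\Delta(\zeta_0,t_1,t_2)$. As $\theta'<\theta$, we have $t_3<\Delta(\zeta_0,t_1-\kappa,t_2-\kappa)-\theta'$ for small $\kappa>0$. So the probability in (\ref{orth}) is at most $\psi(\zeta_0,\theta')$. This contradicts (\ref{contra}) and proves (\ref{conv}).

\section{The Achievability}

Like the scheme of \cite{CK}, our code has an inner layer $T^n$ and an outer layer $U^n$. It is built on three rules.
\begin{itemize}
\item Alice announces her source type. The type determines the pair, the thresholds $t_1,t_2$ and the codebook sizes.
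\item The public link carries a hash of the inner index. The secure link carries a hash of both indices.
\item The key is another hash of both indices. Spare secure rate enlarges the outer codebook, so there is no separate key distribution step.
\end{itemize}
The appendix shows that, whenever $R_1>0$ and $C>0$, there are codes with
\begin{align}
J=\lceil\exp(nC+\sqrt n\,\theta)\rceil,\qquad\liminf_{n\to\infty}\,(1-d)\ge\Psi(\theta).\label{ach}
\end{align}
To match this with (\ref{conv}), we must exclude flat pieces of $\Psi$.

\begin{Lemma}\label{strict}
The number $\theta_\epsilon$ is finite. We have $\Psi(\theta)>1-\epsilon$ for $\theta<\theta_\epsilon$, and $\Psi(\theta)<1-\epsilon$ for $\theta>\theta_\epsilon$.
\end{Lemma}

\begin{proof}
By (\ref{Dmin}), $\Delta$ is Lipschitz and nondecreasing in $t_1,t_2$. The choice $t_1=t_2=-\sqrt{|\theta|}$ shows that $\Psi(\theta)\to1$ as $\theta\to-\infty$. The event in (\ref{psi}) implies $\theta<\Delta(\zeta,G_1,G_2)-G_3$. Since the covariances are bounded, $\Psi(\theta)\to0$ as $\theta\to\infty$.

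Let $\theta'<\theta$. There is a $\kappa>0$ such that, if $\|\zeta-\zeta'\|\le\kappa$, the $\kappa$-neighborhood of any orthant allowed for $(\zeta,\theta)$ lies in an orthant allowed for $(\zeta',\theta')$. Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality and the bound on the covariances give
\[
\Phi^{-1}(\psi(\zeta',\theta'))\ge\Phi^{-1}(\psi(\zeta,\theta))+\kappa'
\]
for a constant $\kappa'>0$. Suppose $\Psi(\theta')=\Psi(\theta)$. Then $\psi(\zeta,\theta)=\psi(\zeta,\theta')\in\{0,1\}$ almost surely, and the set $\{\psi(\cdot,\theta)=1\}$ has the same Gaussian measure as its $\kappa$-neighborhood. That measure must be $0$ or $1$. So the nonincreasing function $\Psi$ takes the value $1-\epsilon$ at most once.
\end{proof}

Lemma \ref{strict} and (\ref{ach}) prove Theorem \ref{main}(b). They also give the lower bound in (a), which is trivial when $C=0$. If the sum constraint is essential, some pair has a positive objective, and time sharing it with the constant pair shows that $C>0$. Part (c) then follows from (b), (\ref{conv}) and Lemma \ref{strict}.

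\section{Discussions}

We first interpret the assumptions. By concavity, the sum constraint is essential exactly when the right derivative of $C$ in $R_2$ exceeds one. This is the gain over plain key distribution pointed out in \cite{CK}. The public constraint is essential exactly when $C-R_2$ is below the capacity of \cite{CN} at public rate $R_1+R_2$. This requires $R_2>0$, so case (I) has no counterpart without a secure link.

Case (I) occurs on an open set of rates for a simple non-degraded source. Let $X$ be a uniform bit. Bob sees it erased with probability $\kappa$, and Eve sees it flipped with probability $p\in(0,1/2)$. Assume $4p(1-p)<\kappa<h(p)/\log2$, where $h$ is the binary entropy. With $u=I(T;X)$ and $v=I(U;X)$, the constraints read $\kappa u\le R_1$ and $\kappa v\le R_1+R_2$. The map $s\mapsto h(p*h^{-1}(s))$ is convex \cite{WZ}, where $*$ is binary convolution. Use its chord for $U$ and Jensen's inequality for $T$. The objective is then at most
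\[
\Big(\frac{h(p)}{\log2}-\kappa\Big)v+\big[\log2-h(p*h^{-1}(\log2-u))-(1-\kappa)u\big].
\]
Equality holds when $U$ is an erased copy of $X$ and $T$ is a binary symmetric degradation of $U$. Such a $T$ exists when $u$ is small enough for the given $v>0$. The bracket has derivative $\kappa-4p(1-p)>0$ at $u=0$. Hence both constraints are essential for every sum rate in $(0,\kappa\log2)$ and all sufficiently small $R_1>0$.

Case (II) holds whenever $f_Z-f_Y$ is strictly concave, because replacing a dependent $T$ by a constant then increases the objective. Such a function is positive away from the point masses. So replacing $U$ by $X$ shows that the sum constraint is essential whenever $R_1+R_2<H(X|Y)$. For example, (\ref{result}) holds at all such rates with $R_1>0$ for binary symmetric channels with crossover probabilities $0<p_Y<p_Z\le1/2$.

Next, we explain why one variance is not enough. The test on $G_1$ rejects codewords with a wrong inner index. The test on $G_2$ rejects those with the right inner index and a wrong outer index. The test on $G_3$ limits Eve's information. Suppose that $\mathcal M$ is a single point with $\mu<1$ and $\nu>0$, and that all optimal pairs share a nonsingular $\Sigma$. Adding the tests with the weights in (\ref{Dmin}) gives
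\[
\Psi(\theta)\le\Phi(-\theta/\sigma),\qquad\sigma^2=\mathrm{Var}\,\gamma^\circ(X)+\mathrm{Var}[(\mu+\nu)G_1+(1-\mu)G_2-G_3].
\]
This inequality is strict for every $\theta$. Indeed, the supremum in (\ref{psi}) is then attained at finite thresholds, and the orthant misses a part of the half-space of positive probability. The loss arises because Alice must set the thresholds without seeing the noise.

Outside the assumptions of Theorem \ref{main}(c), we have proved only parts (a) and (b). In particular, we have not determined the coefficient when the sum constraint is inessential, or when an optimal pair has a nontrivial $T$ but the public constraint is inessential.

\section{Conclusion}

We studied key generation with a public link and a secure link at a fixed distance from an ideal key. For every finite source and positive public rate, the best key length is within $O(\sqrt n)$ of $n$ times the Cao--Kang capacity. For noisy observations and an essential sum constraint, we found the exact $\sqrt n$ term when the public constraint is also essential, and when every optimal inner layer is trivial. In these cases a superposition code adapted to the source type is optimal to second order.

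\appendix[Proof of the Achievability]

We prove (\ref{ach}). Alice announces the type of $X^n$. This leaves $L_1=\lfloor\exp(nR_1)/(n+1)^{|\mathcal X|}\rfloor$ public values and $L_2=\lfloor\exp(nR_2)\rfloor$ secure values. Since Eve knows the type, (\ref{overlap}) is the average of its conditional versions over types. By the central limit theorem, Skorokhod's representation and Fatou's lemma, it suffices to prove the following. If $X^n$ is uniform on the class of a type $Q_n$ with $\sqrt n(Q_n-P)\to\zeta$, then the best codes satisfy $\liminf(1-d)\ge\psi(\zeta,\theta)$.

Fix an optimal pair with covariance $\Sigma$, reals $t_1,t_2$ and $\eta>0$. Write $\Delta=\Delta(\zeta,t_1,t_2)$. Below, $\mathrm{poly}$ denotes a factor polynomial in $n$.

\emph{Choice of the joint type}: In the notation of Lemma \ref{support}, put
\[
w_n=\big(Q_n,\ R_1+(t_1-t_2)/\sqrt n-f_Y(Q_n),\ R_1+R_2+t_1/\sqrt n-f_Y(Q_n)\big).
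\]
Time share the fixed pair with a maximizer for $F(w_0+n^{1/4}(w_n-w_0))$ on bounded alphabets, giving the latter weight $n^{-1/4}$. The mixture is feasible for $w_n$. Its objective is $F(w_0)+(\Delta-t_2+o(1))/\sqrt n$, because $F$ is Lipschitz and directionally differentiable at $w_0$. Round it to a joint $n$-type with marginal $Q_n$, which changes information quantities by $O(n^{-1}\log n)$. For this type $\Sigma(T,U)\to\Sigma$ and, up to $o(\sqrt n)$,
\begin{align}
nI(T;X|Y)&\le nR_1+\sqrt n(t_1-t_2),\qquad nI(U;X|Y)\le n(R_1+R_2)+\sqrt n\,t_1,\label{a1}\\
n[I(U;Y|T)&-I(U;Z|T)+R_2]\ge nC+\sqrt n(\Delta-t_2).\label{a2}
\end{align}
All single-letter quantities below refer to this type and to $P_{YZ|X}$.

\emph{Codebook generation}: Choose integers $N_T,N_U$ with, up to $o(1)$,
\[
\log N_T=nR_1+nI(T;Y)+\sqrt n(t_1-t_2+\eta),\qquad\log N_U=nR_2+nI(U;Y|T)+\sqrt n\,t_2.
\]
Both grow exponentially because $R_1>0$ and $C>0$. Independently draw $t^n(j)$, $j\le N_T$, uniformly from the type class of $T$. For each $j$, independently draw $u^n(j,k)$, $k\le N_U$, uniformly from the conditional type class given $t^n(j)$. Draw independent uniformly random maps $h_1(j)$, $h_2(j,k)$ and $h_3(j,k)$ with ranges of sizes $L_1$, $L_2$ and $J$.

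\emph{Encoding}: Alice chooses $(j,k)$ uniformly among the indices whose codewords have the prescribed joint type with $X^n$, and arbitrarily if there are none. She sends $h_1(j)$ publicly and $h_2(j,k)$ securely, and sets $K=h_3(j,k)$.

Let $N(x^n)$ be the number of matching indices. For fixed $j$, the count is zero unless $t^n(j)$ matches $x^n$, and is then binomial. By (\ref{a1}),
\[
\frac{\mathrm{Var}\,N(x^n)}{(\E N(x^n))^2}\le\mathrm{poly}\Big[\frac{\exp(nI(T;X))}{N_T}+\frac{\exp(nI(U;X))}{N_TN_U}\Big]\to0.
\]
Consider the auxiliary law in which $(j,k)$ is uniform and $X^n$ is uniform among the sequences matching its codewords. It has the same conditional law of $(j,k)$ given $X^n$ as the encoder. Its $X^n$-marginal has density $N(x^n)/\E N(x^n)$ relative to the true one. The expected distance between the two laws therefore vanishes, and we may compute $d$ under the auxiliary law.

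Under this law, define
\[
\hat g_1=n^{-1/2}\Big[\sum_i\imath(u_i(j,k);Y_i)-nI(U;Y)\Big],
\]
and define $\hat g_2,\hat g_3$ in the same way from $\imath(U;Y|T)$ and $\imath(U;Z|T)$. The joint type of the codewords and $X^n$ is fixed, so the law of $(\hat g_1,\hat g_2,\hat g_3)$ does not depend on the codebook. By (\ref{mom}) and Lyapunov's theorem it converges to $\mathcal N(0,\Sigma)$. Let
\[
\mathcal G=\{\hat g_1>t_1+2\eta,\ \hat g_2>t_2+\eta,\ \hat g_3<\Delta-\theta-\eta\}.
\]

\emph{Decoding}: Bob looks for a unique $(j',k')$ that has the received hashes and whose codewords pass the first two tests in $\mathcal G$. He outputs $h_3(j',k')$. The uniform law on a type class, or on a conditional type class, is at most $\mathrm{poly}$ times the corresponding product law. By Markov's inequality, the expected numbers of false candidates with $j'\ne j$ and with $j'=j$ are at most, respectively,
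\[
\mathrm{poly}\,\frac{N_TN_U}{L_1L_2}\exp\big(-nI(U;Y)-\sqrt n(t_1+2\eta)\big),\qquad
\mathrm{poly}\,\frac{N_U}{L_2}\exp\big(-nI(U;Y|T)-\sqrt n(t_2+\eta)\big).
\]
Both are at most $\mathrm{poly}\cdot\exp(-\eta\sqrt n)$. So $\Pr\{\mathcal G,\ \hat K\ne K\}\to0$ on average over the code.

\emph{Key leakage}: Give Eve $e=(j,z^n)$, which can only decrease (\ref{overlap}). Define the probability law $\sigma(e)=N_T^{-1}\prod_iP_{Z|T}(z_i|t_i(j))$. Given $(j,k)$, the law of $Z^n$ is at most $\mathrm{poly}\prod_iP_{Z|U}(z_i|u_i(j,k))$. The third test in $\mathcal G$ and (\ref{a2}) give, for large $n$,
\[
\Pr\{k,e,\mathcal G\}\le\frac{\mathrm{poly}}{N_U}\exp\big(nI(U;Z|T)+\sqrt n(\Delta-\theta-\eta)\big)\sigma(e)\le\exp(-\eta\sqrt n/2)\,\frac{\sigma(e)}J.
\]
The event $\mathcal G$ does not involve $h_3$. Computing the variance over $h_3$ and applying Cauchy--Schwarz, we obtain
\[
\E_{h_3}\sum_{a,e}\Big|\Pr\{K=a,e,\mathcal G\}-\frac{\Pr\{e,\mathcal G\}}J\Big|
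\le\Big(J\sum_{k,e}\frac{\Pr\{k,e,\mathcal G\}^2}{\sigma(e)}\Big)^{1/2}\le\exp(-\eta\sqrt n/4).
\]
Since $\Pr\{e,\mathcal G\}\le\Pr\{e\}$, (\ref{overlap}) and the decoding bound give $1-d\ge\Pr(\mathcal G)-o(1)$ on average. Hence this holds for some fixed codebook and maps. Let $n\to\infty$, noting that the inequalities in $\mathcal G$ define an open set, and then let $\eta\to0$. Taking the supremum over $t_1,t_2$ and the optimal pair gives $\psi(\zeta,\theta)$, as required. \hfill$\square$

\end{document}
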